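\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\smallskip\noindent\textbf{Proof.} }{\hfill$\blacksquare$\smallskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Adaptive Sampling of Graph Signals\\ under a Switching Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least mean squares (LMS) estimation with adaptive graph sampling selects a new sampling set whenever the estimated band changes. We ask how many samples actually have to move. Suppose that the bandwidth is at most $K$, that $p$ spare samples are allowed, and that, besides one vertex for each entering frequency, an average of $s$ vertices may be switched on per change of the band. We prove that the best guarantee on the worst-vertex error gain is
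\[
\Big(1+\frac{K}{p+1}\Big)K^{1/s+o(1)} .
\]
The same law governs the slowest LMS mode, normalized by the number of vertices. A simple exchange rule attains it on every graph. The converse holds for all deterministic rules that see only the past and present bands. For the error gain it also holds for randomized rules that know the graph, if the band may react to the samples. Keeping the gain below a constant $\rho$ takes $\log_{1+\rho}K+O(\log\log K)$ switches per change. Finally, we show that linearly many samples cannot keep weighted least squares stable along every adaptively generated chain of spaces.
\end{abstract}

\section{Introduction}

Data collected over a network are often well described by a few eigenvectors of the graph Laplacian \cite{shuman}. Such band-limited signals can be recovered from a small set of vertices, provided that the set is well placed \cite{chen}. Di Lorenzo, Barbarossa, Banelli and Sardellitti \cite{source} introduced an LMS algorithm for this task. For an unknown and changing band, their Algorithm~2 estimates the frequency support at each iteration and then selects the sampling set again from scratch. Nothing limits the number of sensors that this step switches on. Since waking or relocating a sensor has a cost, it is natural to ask what can be guaranteed when that number is limited.

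For a fixed band, good sets are found by exchanges that increase a determinant \cite{fedorov,gu,bhaskara}, and random sampling for LMS is optimized in \cite{followup}. For a changing band, Yin and Schaposnik \cite{yin} bound the displacement of a determinant-maximizing set under a small drift of the band projector. The entry of a frequency changes that projector by one in norm, so it lies outside their setting.

The closest results concern growing spaces. Empirical interpolation \cite{deim} adds one point per basis vector, with a stability bound exponential in the dimension $K$. Arras, Bachmayr and Cohen \cite{arras} and Migliorati \cite{migliorati} recycle random samples and keep weighted least squares stable with $O(K\log K)$ samples in total. Their stability proofs treat the chain of spaces as given. Under the same assumption, a coupling of Lyons \cite{lyons} yields polynomial stability with one new sample per basis vector (see Sec.~V). In adaptive graph sampling, however, the next band is computed from the present samples, so it cannot be treated as given. To our knowledge, the relation between switching and stability has not been determined in this situation, or for deterministic rules.

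\noindent\textbf{Contribution:} We determine this relation, with the exact exponent, for every switching rate $s>0$ and every number $p$ of spare samples. With $g=1+K/(p+1)$, the best guarantee on the error gain lies between
\begin{equation}\label{law}
gK^{1/s}e^{-C_s\sqrt{\log K}}\qquad\text{and}\qquad eg\,\big(e(K+1)\big)^{1/s}.
\end{equation}
The factor $g$ is the classical guarantee for a fixed band, and $K^{1/s}$ is the price of limited switching. For example, when there are as many samples as frequencies, as in the adaptive sampling experiments of \cite{source}, one exchange per change gives $K^{2+o(1)}$ and two give $K^{3/2+o(1)}$. The upper bound combines standard exchange steps with a suitable potential. The main work is the lower bound, which controls the small singular values of a staircase Gaussian matrix whose rows the sampler chooses after seeing their entries.

Sec.~II sets up the problem, and Sec.~III gives the sampling rule. Sec.~IV proves its optimality, and Sec.~V applies the converse to sequential least squares. Sec.~VI states what remains open.

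\section{Sampling Tools for a Changing Band}

Let $U\in\R^{N\times N}$ be an orthonormal eigenbasis of the Laplacian of an undirected weighted graph. For a set $F$ of frequencies, let $U_F$ collect the corresponding columns, let $c_i^T$ be its $i$-th row, and let $\mathcal B_F$ be its range. For a vertex set $S$, let $D_S$ be the coordinate projector and $x_S$ the restriction of $x$ to $S$. Logarithms without a subscript are natural.

\noindent\textbf{Figures of merit:} Put $H=U_F^TD_SU_F=\sum_{i\in S}c_ic_i^T$ and $\gamma_i=c_i^TH^{-1}c_i$, and define
\begin{equation}\label{merit}
\nu=\lambda_{\min}(H)=\min_{0\ne x\in\mathcal B_F}\frac{\|x_S\|^2}{\|x\|^2},\qquad
\Gamma=\max_i\gamma_i=\max_{0\ne x\in\mathcal B_F}\frac{\|x\|_\infty^2}{\|x_S\|^2},
\end{equation}
with $\Gamma=\infty$ if $H$ is singular. We call $\Gamma$ the \emph{error gain}. Since $\|x\|^2\le N\|x\|_\infty^2$,
\begin{equation}\label{compare}
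1/(N\nu)\le\Gamma .
\end{equation}

Both quantities describe the LMS recursion of \cite{source},
\[
x[n+1]=x[n]+\mu\,U_FU_F^TD_S\,(y[n]-x[n]),\qquad 0<\mu\le1 .
\]
Its slowest mode decays as $(1-\mu\nu)^n$. Suppose further that the noise is white with variance $\sigma_v^2$, and that the Fourier coefficients in $F$ follow an independent random walk with increments of covariance $\sigma_d^2I$. The steady-state error covariance of these coefficients is then $(\mu\sigma_v^2I+\mu^{-1}\sigma_d^2H^{-1})(2I-\mu H)^{-1}$. Hence the mean-square deviation at vertex $i$ is within a factor two of
\[
\mu\sigma_v^2\|c_i\|^2+\mu^{-1}\sigma_d^2\,\gamma_i ,
\]
which depends on the sampling set only through $\gamma_i$.

\noindent\textbf{Switching budget:} Start from $F_0=S_0=\emptyset$. At change $t\ge1$, one frequency enters or leaves the band, producing $F_t$ with $|F_t|\le K$, and the sampler answers with a set $S_t$. An update of several frequencies counts as several changes. Let $t_+$ be the number of entries among the first $t$ changes. For $p\in\{0,1,\dots,\infty\}$ and $s\ge0$, the answers are \emph{$(p,s)$-admissible} if, for all $t$,
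\begin{equation}\label{budget}
|S_t|\le|F_t|+p,\qquad n_t:=\sum_{k\le t}|S_k\setminus S_{k-1}|\le t_++st .
\end{equation}
Thus each entering frequency brings one free activation, and $s$ is the average number of further activations per change. A rule is $(p,s)$-admissible if its answers always are. It is \emph{causal} if $S_t$ is computed from $U_{F_1},\dots,U_{F_t}$ and the parameters $N,K,p,s$. The selection criteria of \cite{source} use the graph only in this way. Throughout, $g=1+K/(p+1)$.

\section{Sampling with Few Switches}

The rule below has a threshold $\rho\ge1$. Its first step is the least-squares form of the empirical interpolation step \cite{deim}. Its last step is a determinant-increasing exchange with a threshold, as in \cite{fedorov,gu}. The values $\gamma_i$ always refer to the current band and set.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Threshold exchange.} After each change of the band:
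\begin{enumerate}
\item If an eigenvector $u$ has entered, let $\phi=u-v$, where $v$ is the least-squares fit of $u$ on $S$ from the previous band. Add to $S$ a vertex maximizing $|\phi_i|$, unless it is already there.
\item \emph{Trim:} if $|S|>|F|+p$, delete a vertex of $S$ with the smallest $\gamma_i$.
\item While $\Gamma>\rho$, add a vertex with the largest $\gamma_i$ and then trim.
\end{enumerate}
\smallskip\hrule\medskip

\begin{theorem}\label{upper}
Let $R\ge K$, $\beta=e^{K/R}$, $\rho\ge1$ and $1+\rho>\beta g$. On every graph and for every sequence of bands, Algorithm~1 returns sets with $\Gamma\le\rho$, and it is $(p,s)$-admissible with
\begin{equation}\label{rate}
s=\frac{\log\big(\beta(R+1)\big)}{\log\big((1+\rho)/(\beta g)\big)} .
\end{equation}
In particular, for every $s>0$ there is a deterministic causal $(p,s)$-admissible rule that guarantees, after every change,
\[
1/(N\nu)\le\Gamma\le eg\,\big(e(K+1)\big)^{1/s}.
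\]
\end{theorem}

\begin{pf}
We use the potential
\[
\Psi=\max\Big\{\frac{\det(H+W)}{\det H}:\ W=\sum_iw_ic_ic_i^T,\ w_i\ge0,\ \sum_iw_i\le R\Big\},
\]
whose logarithm is a version of the maximal information gain of \cite{srinivas}. It does not depend on the basis of $\mathcal B_F$ used to form the rows $c_i$. It equals $1$ for the empty band and is never below $1$. Replacing $R$ by $R+1$ multiplies it by at most $(1+1/R)^K\le\beta$, because
\[
H+W\preceq\Big(1+\frac1R\Big)\Big(H+\frac R{R+1}W\Big).
\]
We bound the effect of each operation. The bounds also show that $H$ stays invertible.

\emph{Addition in Step 3.} The chosen vertex is outside $S$, since $\gamma_i\le1$ on $S$. The denominator is multiplied by $1+\gamma_i>1+\rho$. In the numerator, the vertex acts as one more unit of weight. So $\Psi$ is multiplied by at most $\beta/(1+\rho)$.

\emph{Trim.} A deletion occurs only when $|S|=|F|+p+1$. Since $\sum_{i\in S}\gamma_i=|F|$, the deleted vertex has $1-\gamma_i\ge(p+1)/(|F|+p+1)\ge1/g$. The denominator is multiplied by $1-\gamma_i$, and the numerator does not increase. So $\Psi$ is multiplied by at most $g$.

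\emph{Departure of a frequency.} Both matrices lose a row and a column, so each determinant is divided by a scalar Schur complement. That of $H+W$ is at least that of $H$. Hence $\Psi$ does not increase.

\emph{Entry of a frequency, with Step 1.} Let $F,H,\Psi$ refer to the state before the entry, and use the basis $[U_F,\phi]$ for the new band. On the old set, $\phi$ is orthogonal to the columns of $U_F$, so the Gram matrix is block diagonal. Let $S'$ be the new set and $\alpha=\|\phi_{S'}\|^2\ge\|\phi\|_\infty^2>0$. By the rank-one update formula, the new denominator is at least $\alpha\det H$. The determinant of a positive semidefinite matrix is at most its last diagonal entry times the complementary minor (Fischer's inequality). Hence the new numerator is at most
\[
\beta\Psi\det H\cdot\big(\alpha+R\|\phi\|_\infty^2\big).
\]
So $\Psi$ is multiplied by at most $\beta(R+1)$. Step~2 deletes nothing in this case.

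Since $g\le R+1$, each change together with Steps 1 and 2 multiplies $\Psi$ by at most $\beta(R+1)$. Each pass through Step~3 multiplies it by at most $\beta g/(1+\rho)<1$. As $\Psi\ge1$, the loop terminates, and there are at most $st$ passes during the first $t$ changes. This proves (\ref{budget}). For the last claim, take $R=K$ and $\rho=eg(e(K+1))^{1/s}$, and use (\ref{compare}).
\end{pf}

\section{Optimality of the Trade-off}

For the converse, we enlarge the band by vectors that vanish on all vertices sampled so far and are Gaussian elsewhere. The sampled matrix then has a staircase pattern of zeros, and the budget limits the slope of the staircase. Gaussian matrices with a fixed triangular pattern have been studied in \cite{cheliotis}. Here the sampler chooses the pattern and the rows after seeing the entries, so we need an estimate strong enough for a union bound over its choices. We prove it one time scale at a time.

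\subsection{Contraction across One Scale}

\begin{lemma}\label{contract}
Let $s>0$, let $m,r\ge1$ and $p\ge0$ be integers, and let $M=qm$ with $q\ge2$ even. Let $E_m\subseteq\dots\subseteq E_M$ be Euclidean spaces with $\dim E_j\le(1+s)j$, and let $Z\subseteq E_M$ be a subspace of codimension at most $M+p$. For $m<j\le M$, let $b_j$ be independent standard Gaussian vectors in $E_j$. Let $\Pi$ be the orthogonal projector in $E_M$ onto the complement of $Z+\spn(b_{m+1},\dots,b_M)$. Then, with probability at least $1-e^{-rm}$, there is a subspace of $E_m$ of codimension less than $r$ on which
\[
\|\Pi y\|^2\le\theta\|y\|^2,\qquad \theta=\kappa_s\,q^{-1/s}\,\frac{m+p}{M+p},
\]
where $\kappa_s=32e\,5^{1+s}(4+8/s)^{1/s}$.
\end{lemma}

\begin{pf}
We may assume $r\le\dim E_m$. Fix a matrix $Q$ with $r$ orthonormal columns in $E_m$. Put
\[
Z_j=(Z\cap E_j)+\spn(b_{m+1},\dots,b_j),
\]
and let $v_j$ be the Gram determinant of the columns of $Q$ after projection onto $Z_j^\perp$. Then $1\ge v_m\ge\dots\ge v_M=\det(Q^T\Pi Q)$.

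Let $G_j$ be the orthogonal complement of $Z_{j-1}+(Z\cap E_j)$ in $E_j$, and let $d_j=\dim G_j$. If $v_{j-1}>0$, then $G_l\ne\{0\}$ for $m<l<j$, so almost surely $b_{m+1},\dots,b_{j-1}$ are linearly independent modulo $Z$. In that case
\begin{equation}\label{dim}
d_j\le\min\{(1+s)j,\ M+p\}-(j-1-m)\le\min\{sj,\ M+p-j\}+2m .
\end{equation}

Condition on $b_{m+1},\dots,b_{j-1}$. The projection of $Q$ onto $G_j$ has Gram determinant at most $v_{j-1}$. If this determinant is zero, then $v_j=0$. Otherwise $d_j\ge r$, and $v_j$ is obtained by projecting out one more direction, uniformly distributed in $G_j$. This multiplies the determinant by one minus the squared norm of the first $r$ coordinates of a uniform unit vector in $\R^{d_j}$. That factor $X$ has law ${\rm Beta}((d_j-r)/2,\,r/2)$, and is zero if $d_j=r$. Thus
\[
\mathbb E X^m=\prod_{i=0}^{m-1}\frac{d_j-r+2i}{d_j+2i}\le\exp\Big(-\frac{rm}{d_j+2m}\Big).
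\]
Iterating and using (\ref{dim}), we get $\mathbb E\,v_M^m\le e^{-rm\Sigma}$, where
\begin{align*}
\Sigma&=\sum_{j=m+1}^{M}\frac1{\min\{sj,\ M+p-j\}+4m}
\ \ge\sum_{j=m+1}^{M/2}\frac1{sj+4m}+\sum_{i=0}^{M/2-1}\frac1{i+p+4m}\\
&\ge\frac1s\log\frac{q}{4+8/s}+\log\frac{M+p}{8(m+p)} .
\end{align*}
The last line compares each sum with an integral. Hence $\theta/4\ge e\,5^{1+s}e^{-\Sigma}$, and Markov's inequality gives
\[
\Pr\big\{\det(Q^T\Pi Q)>(\theta/4)^r\big\}\le\big(e\,5^{1+s}\big)^{-rm}.
\]

By the usual volume argument, the set of all such matrices $Q$ has a $\frac12$-net in operator norm with at most $5^{r\dim E_m}\le5^{(1+s)rm}$ elements. So, with probability at least $1-e^{-rm}$, we have $\det(Q^T\Pi Q)\le(\theta/4)^r$ on the whole net. Suppose that the compression of $\Pi$ to $E_m$ had $r$ eigenvalues above $\theta$, with orthonormal eigenvectors $Q_0$. A net point with $\|Q-Q_0\|\le\frac12$ has $\sigma_{\min}(Q_0^TQ)\ge\frac12$, and therefore $Q^T\Pi Q\succ(\theta/4)I$. This is a contradiction.
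\end{pf}

The two sums that bound $\Sigma$ will produce the two factors $K^{1/s}$ and $g$ in (\ref{law}).

\subsection{The Sampling Game}

Consider a game of $K$ rounds. In round $k$, an adversary shows a vector $a_k\in\R^N$, independent of the earlier ones, with $a_1=\one$. Put $V_k=\spn(a_1,\dots,a_k)$. The sampler answers with a set $S_k$, subject to (\ref{budget}), which now reads $|S_k|\le k+p$ and $n_k\le(1+s)k$.

\begin{theorem}\label{game}
For every $s>0$ there is a constant $C_s$ with the following property. Let $K\ge C_s$, $(4+2s)K\le N\le K^{\log K}$, $0\le p\le\infty$, and
\[
\Lambda=gK^{1/s}e^{-C_s\sqrt{\log K}} .
\]
The adversary has a deterministic strategy such that, for every admissible sequence of answers, some $k\le K$ and $x\in V_k$ satisfy
\begin{equation}\label{win}
\|x\|^2>N\Lambda\,\|x_{S_k}\|^2 .
\end{equation}
\end{theorem}

\begin{pf}
We write $C$ for constants depending only on $s$, and take $K$ large. If $p=\infty$, we replace it by $N$, which leaves the game unchanged and increases $g$.

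\emph{Step 1: reductions.} The game has finite length, so by backward induction one player has a winning strategy. Condition (\ref{win}) is open and the sampler has finitely many moves, so the positions winning for the adversary form an open set. If the sampler can win, it therefore wins by a Borel strategy, namely by always choosing the first move that avoids this set. Thus it suffices to defeat each deterministic Borel strategy.

Given such a strategy, replace $S_k$ by the set $S_k'\supseteq S_k$ obtained from $S_{k-1}'\cup S_k$ by deleting as few vertices outside $S_k$ as the size bound requires. This creates no additional activations and only makes (\ref{win}) harder to satisfy. So we may assume that in each round the sampler deletes no more vertices than it activates.

Let $T_k=S_1\cup\dots\cup S_k$, so that $|T_k|\le(1+s)K$. Draw independent standard Gaussian vectors $\xi_2,\dots,\xi_K\in\R^N$. For $k\ge2$, let $a_k$ be zero on $T_{k-1}$ and equal to $\xi_k$ elsewhere. These vectors are almost surely legal moves. We show that they win with positive probability.

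\emph{Step 2: scales and a final round.} Put
\[
\ell=\log K,\quad \bar s=s+1/\ell,\quad q=2\lceil e^{\sqrt\ell}\,\rceil,\quad r=q^2,\quad m_i=q^{3+i}.
\]
Let $J$ be the largest index with $m_J<K/((1+\bar s)\ell)$. Then
\begin{equation}\label{scales}
1\le J\le\sqrt\ell,\qquad Jr<m_0\le e^{C\sqrt\ell},\qquad m_J\ge q^J\ge Ke^{-C\sqrt\ell}.
\end{equation}
As in the rising sun lemma, let $\tau$ maximize $(1+\bar s)k-n_k$ over $0\le k\le K$. The value at $k=K$ is at least $K/\ell$. Hence $\tau>m_J$, and
\begin{equation}\label{sun}
n_\tau-n_{\tau-j}\le(1+\bar s)j\qquad(0\le j\le\tau).
\end{equation}
Write $S=S_\tau$. For $1\le j\le m_J$, define in $\R^S$
\[
E_j=\{y:\ y=0\text{ on }S\cap T_{\tau-j}\},\qquad b_j=(a_{\tau-j+1})_S,\qquad \mathcal W_j=\{v_S:\ v\in V_{\tau-j}\}.
\]
The spaces $E_j$ increase with $j$, and $\dim E_j\le(1+\bar s)j$ by (\ref{sun}). The spaces $\mathcal W_j$ decrease. If a nonzero vector of $V_\tau$ vanishes on $S$, then (\ref{win}) holds. Otherwise
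\begin{equation}\label{codim}
\operatorname{codim}\mathcal W_j=|S|-(\tau-j)\le j+p .
\end{equation}

\emph{Step 3: a union bound at each scale.} Fix a possible value of $\tau$ and a window length $m\in\{m_0,\dots,m_J\}$. Condition only on the play through round $\tau-m$. A \emph{candidate} is an admissible continuation $S_{\tau-m+1},\dots,S_\tau$ that obeys the deletion rule of Step~1 and satisfies (\ref{sun}) for $j\le m$. It is specified by at most $2(1+\bar s)m$ pairs (round, switched vertex). So the number of candidates is at most
\[
(KN+1)^{2(1+\bar s)m}\le e^{C\ell^2m}.
\]
For a fixed candidate, construct the objects of Step~2 from its sets and the vectors $\xi_k$. Then $E_1,\dots,E_m$ and $\mathcal W_m$ are deterministic, and $b_1,\dots,b_m$ are independent standard Gaussian vectors in their spaces $E_j$. We require the following events.

(i) If $m=m_{i+1}$ and the candidate satisfies (\ref{codim}) for $j=m$, we require the conclusion of Lemma~\ref{contract}, applied with $\bar s$, the spaces $E_{m_i}\subseteq\dots\subseteq E_m$, and $Z=\mathcal W_m\cap E_m$. It fails with probability at most $e^{-rm_i}=e^{-qm}$.

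(ii) If $m=m_0$, we require, for all unit vectors $z\in\R^{m_0}$,
\begin{equation}\label{base}
\Big\|\sum_jz_jb_j\Big\|^2\le Cm_0^2,\qquad
\operatorname{dist}\Big(\sum_jz_ja_{\tau-j+1},\ V_{\tau-m_0}\Big)^2\ge\frac N4 .
\end{equation}
Each bound fails with probability at most $e^{-u}$, where $u=qm_0\le m_0^2$. Indeed, $\sum_j\|b_j\|^2$ is chi-square with $d\le(1+\bar s)m_0^2$ degrees of freedom, and $\Pr\{\chi_d^2>2d+4u\}\le e^{-u}$. For the second bound, project onto the space of vectors that vanish on $T_\tau$ and are orthogonal to $V_{\tau-m_0}$. It has dimension $d'\ge N-(2+s)K\ge N/2$, and the projections of the $a_{\tau-j+1}$ form a standard Gaussian $d'\times m_0$ matrix. The least singular value of such a matrix is at least $\sqrt{d'}-\sqrt{m_0}-\sqrt{2u}$ with probability at least $1-e^{-u}$ \cite[Thm.~II.13]{ds}. For large $K$, this exceeds $\sqrt N/2$.

Summing over candidates, window lengths and values of $\tau$, the probability that any requirement fails is at most
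\[
2K\sum_{i=0}^Je^{(C\ell^2-q)m_i}<1 .
\]
Fix an outcome in which none fails. For its actual value of $\tau$, the actual play is a candidate in every window. We may assume (\ref{codim}), so (i) and (ii) hold for the actual play.

\emph{Step 4: a signal that is nearly invisible on $S$.} By (i), for $0\le i<J$ there is a linear map $\Pi_i:E_{m_i}\to E_{m_{i+1}}$ with
\[
y-\Pi_iy\in\mathcal W_{m_{i+1}}+\spn(b_{m_i+1},\dots,b_{m_{i+1}})=\mathcal W_{m_i}\subseteq\mathcal W_{m_0}
\]
for all $y\in E_{m_i}$. Moreover, on a subspace of $E_{m_i}$ of codimension less than $r$,
\begin{equation}\label{stage}
\|\Pi_iy\|^2\le Cq^{-1/\bar s}\,\frac{m_i+p}{m_{i+1}+p}\,\|y\|^2 .
\end{equation}
For $z\in\R^{m_0}$, put $y_0=\sum_jz_jb_j$ and $y_{i+1}=\Pi_iy_i$. Asking that each $y_i$, $i<J$, lie in its subspace imposes fewer than $Jr<m_0$ homogeneous linear conditions on $z$. Choose a unit vector $z$ satisfying them.

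Since $y_0-y_J\in\mathcal W_{m_0}$, we have $y_0-y_J=v_S$ for some $v\in V_{\tau-m_0}$. The signal
\[
x=\sum_jz_ja_{\tau-j+1}-v\in V_\tau
\]
then has $x_S=y_J$. By (\ref{base}) and (\ref{stage}),
\[
\|x\|^2\ge\frac N4,\qquad \|x_S\|^2\le C^{J+1}m_0^2\,q^{-J/\bar s}\,\frac{m_0+p}{m_J+p}.
\]
Finally,
\[
\frac{m_0+p}{m_J+p}\le\frac{m_0(K+1)}{m_J\,g},\qquad K^{-1/\bar s}\le e^{1/s^2}K^{-1/s}.
\]
With (\ref{scales}), these give $\|x_S\|^2\le g^{-1}K^{-1/s}e^{C\sqrt\ell}$, which proves (\ref{win}).
\end{pf}

\subsection{Realization on Graphs}

Any orthonormal basis $u_1,\dots,u_N$ with $u_1=\one/\sqrt N$ is a graph Fourier basis. Indeed,
\begin{equation}\label{lap}
L=\sum_{k=2}^N\Big(N+\frac k{2N}\Big)u_ku_k^T
\end{equation}
annihilates $\one$ and differs from $NI-\one\one^T$ by at most $\frac12$ in norm. It is therefore the Laplacian of a complete graph with weights in $[\frac12,\frac32]$, and its spectrum is simple. This lets us transfer Theorem~\ref{game} to graphs.

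\begin{theorem}\label{graphs}
Let $s,K,p,N$ and $\Lambda$ be as in Theorem~\ref{game}.

(a) For every deterministic causal $(p,s)$-admissible rule, there is a graph on $N$ vertices, with a Fourier basis, such that the low-pass bands $F_t=\{1,\dots,t\}$ give $\Gamma\ge1/(N\nu)>\Lambda$ at some $t\le K$.

(b) There is a single graph, with a larger number of vertices, and a feedback law choosing each entering frequency from the previous sampling sets, such that every $(p,s)$-admissible sequence of answers has $\Gamma>\Lambda$ at some $t\le K$. In particular, this holds for randomized rules that know both the graph and the law.
\end{theorem}

\begin{pf}
(a) Play the strategy of Theorem~\ref{game}, showing the rule the Gram--Schmidt orthonormalization of $a_1,\dots,a_t$ in round $t$. Every such history occurs on some graph by (\ref{lap}), so the answers are admissible. After round $K$, complete the basis and form (\ref{lap}). On this fixed graph the rule repeats its answers, because it is deterministic and causal. Now use (\ref{merit}) and (\ref{win}).

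(b) The sampler has finitely many plays in the game, so the winning strategy uses finitely many vectors. Collect them as the $n$ columns of a matrix $A$, scaled so that $\|A\|\le\frac12$, and put $f=A^T\one$. Let $h>n$ be a large power of two. Let $Y\in\R^{h\times n}$ consist of nonconstant columns of the normalized Walsh--Hadamard matrix, and set
\[
B=Y\big(I-A^TA-ff^T/h\big)^{1/2}-\one f^T/h .
\]
Then $A^TA+B^TB=I$ and $\one^TA+\one^TB=0$. So the columns of $\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$ are orthonormal and orthogonal to the constants. By (\ref{lap}), they are Fourier vectors of a graph on $N+h$ vertices. The rows of $B$ have norm at most $\sqrt{n/h}+\|f\|/h$.

Intersecting admissible answers with the first $N$ vertices gives an admissible play of the game. The feedback law lets in the frequency whose column the winning strategy selects against this play. For each play, fix $k$ and $x$ satisfying (\ref{win}), so that $\|x\|_\infty^2>\Lambda\|x_{S_k}\|^2$. The vector $x$ extends to a signal in $\mathcal B_{F_k}$ whose entries on the $h$ new vertices tend to zero uniformly as $h\to\infty$. At most $(1+s)K$ of these vertices are sampled. Hence the strict inequality survives for large $h$, simultaneously for the finitely many plays.
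\end{pf}

Theorems \ref{upper} and \ref{graphs} together establish (\ref{law}).

\subsection{The Cost of a Bounded Error Gain}

By Theorem~\ref{graphs}, no constant switching rate keeps $\Gamma$ bounded as $K$ grows. The required rate can be found with its leading constant.

\begin{theorem}\label{logrule}
Fix $\rho\ge1$. Let $s^*$ be the infimum of the rates $s$ for which a deterministic causal $(\infty,s)$-admissible rule guarantees $\Gamma\le\rho$ on all graphs, for bandwidths up to $K$. Then, as $K\to\infty$,
\[
s^*=\log_{1+\rho}K+O(\log\log K).
\]
\end{theorem}

\begin{pf}
The upper bound is (\ref{rate}) with $g=1$ and $R=K\log K$.

For the lower bound, play the game with $N\ge(4+2s)K$ against such a rule, as in Theorem~\ref{graphs}(a). For $k\ge2$, choose $a_k$ equal to zero on $T_{k-1}$ and to $\pm1$ elsewhere, with $\operatorname{dist}(a_k,V_{k-1})^2\ge N/2$. This is possible because random signs give a mean squared distance of at least $N-|T_{k-1}|-K\ge N/2$.

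Let $A_k=[a_1,\dots,a_k]$, $M_k=A_k^TD_{T_k}A_k$ and $\delta_k=|T_k\setminus T_{k-1}|$. The bound $\Gamma\le\rho$ persists when $S_k$ is enlarged to $T_k$, so every row $z^T$ of $A_k$ has $z^TM_k^{-1}z\le\rho$. The last diagonal entry of $M_k$ is $\delta_k$. Its leading block is $M_{k-1}$ plus $\delta_k$ terms $zz^T$, where $z^T$ is a row of $A_{k-1}$. Fischer's inequality gives
\[
\det M_k\le\delta_k(1+\rho)^{\delta_k}\det M_{k-1},\qquad \det M_0=1 .
\]
Since $\sum_k\delta_k\le(1+s)K$, the arithmetic--geometric mean inequality yields $(\det M_K)^{1/K}\le(1+s)(1+\rho)^{1+s}$.

On the other hand, $\det(A_K^TA_K)\ge(N/2)^K$ and $\Tr(M_K^{-1}A_K^TA_K)\le N\rho$. The same inequality, applied to the eigenvalues of $M_K^{-1}A_K^TA_K$, yields $(\det M_K)^{1/K}\ge K/(2\rho)$. Therefore
\[
(1+s)(1+\rho)^{1+s}\ge K/(2\rho),
\]
which proves the lower bound.
\end{pf}

The embedding in Theorem~\ref{graphs}(b) applies to this adversary too. So under feedback, neither randomization nor knowledge of the graph improves the rate.

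\section{Application to Sequential Least Squares}

In sequential weighted least squares \cite{arras,migliorati}, one receives nested spaces $V_1\subset V_2\subset\cdots$ with $\dim V_k=k$. For the uniform measure on $N$ points, one seeks sets $S_k$ and weights $w_i\ge0$, which may depend on $k$, such that
\begin{equation}\label{mz}
\frac{\|x\|^2}{2N}\le\sum_{i\in S_k}w_ix_i^2\le\frac{3\|x\|^2}{2N}\qquad(x\in V_k).
\end{equation}

\noindent\textbf{Adaptively generated spaces:} No method, randomized or not, can maintain (\ref{mz}) with $O(k)$ evaluations through step $k$ for every chain chosen in response to its samples. To see this, keep all evaluated points in $S_k$, with zero weight if unused. The sets are then $(\infty,s)$-admissible for a constant $s$. In the game of Sec.~IV we have $\one\in V_k$, so (\ref{mz}) gives $w_i\le\frac32$ for all $i$. Hence $\|x\|^2\le3N\|x_{S_k}\|^2$ on $V_k$, which contradicts Theorem~\ref{game} for large $K$. For a deterministic method that sees only $V_1,\dots,V_k$ at step $k$, one fixed chain suffices.

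\noindent\textbf{Spaces fixed in advance:} Randomization does help when there is no feedback. Consider the law $\Pr(S)=\det H$ on sets of size $|F|$. For nested subspaces, these laws can be coupled so that the sets are nested \cite{lyons}, and each law has $\mathbb E\Tr H^{-1}\le|F|(N-|F|+1)$ \cite{avron}. Following the couplings along a fixed sequence of $K$ bands gives a random $(0,0)$-admissible rule. By Markov's inequality, it has $\max_t1/(N\nu)\le2K^2$ with probability at least $\frac12$. Theorem~\ref{graphs}(a) excludes this guarantee for deterministic causal rules with $p=0$, for every $s<1$ and large $K$.

\section{Conclusions}

When the band of a graph signal changes one frequency at a time, limiting the sampler to $s$ extra activations per change costs a factor $K^{1/s+o(1)}$ over the fixed-band guarantee, whatever the number of spare samples. Algorithm~1 attains this factor and can replace the selection step of the adaptive LMS scheme in \cite{source}.

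Three limitations remain. First, the budget is an average over past changes. The converse also applies to a hard limit per change, but we have no matching rule for that case. Second, the two sides of (\ref{law}) differ by a factor $e^{O(\sqrt{\log K})}$. Third, the converse is a worst-case statement: it uses dense weighted graphs, very large ones in Theorem~\ref{graphs}(b), and we do not claim that a particular support estimator produces its sequences of bands.

\end{document}
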